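# How Many Rounds Does a Policy Cover Need? A Square-Root Law for Kernelized Nonlinear Regulators

Claude

*Autonomous unpublished manuscript*

## Abstract

PC-MLP (Song and Sun, 2021) learns a Kernelized Nonlinear Regulator (KNR) in rounds, each of which collects a batch of episodes and enlarges a policy cover. We determine how far the number of rounds can be reduced. Consider $d$ features, horizon $H$, noise level $\sigma$, Frobenius norm bound $F$ and a budget of $T$ episodes. Up to absolute constants, the optimal number of rounds is

$$\min\Big\{d,\; H,\; \frac F\sigma\sqrt{\frac{H}{\ln T}}\Big\}.$$

This holds once $T$ exceeds a fixed polynomial, provided that $d$, the state dimension and $F/\sigma$ are at least a constant times $\ln T$. The lower bound applies to every learner. The upper bound is attained by a batched form of PC-MLP that needs no optimistic planning. So KNRs of moderate signal-to-noise ratio can be explored in about $\sqrt H$ rounds, whereas tabular and linear MDPs are known to need nearly $H$.

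## 1 Introduction

On a physical system, deploying a new controller often costs more than running an existing one many times. PC-MLP is organized in a way that suits this situation: it gathers a large batch with a fixed set of policies, fits a model, and only then plans again. Its guarantee for KNRs, however, uses $\widetilde\Theta(H^6F^2d_sd/(\sigma^2\epsilon^2))$ such rounds to reach accuracy $\epsilon$, where $d_s$ is the state dimension. We ask how many rounds are needed if the number of episodes must stay polynomial.

There are two natural guesses. Work on linear MDPs suggests $\min\{d,H\}$, because a learner may discover only one direction or one time step per round. The norm bound suggests $(F/\sigma)^2$, because only that many directions of the dynamics can stand out from the noise. Both guesses fail when $(F/\sigma)^2\ll H\le d$. Up to a logarithmic factor, the answer there is their geometric mean.

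We make two contributions. The first is a lower bound. We build a chain of locks whose keys are written into the dynamics as weak drifts. The system checks a proposed key by a majority vote over many steps. Splitting the norm and the horizon among $m$ locks leaves each with squared drift about $F^2/m$ and about $H/m$ steps. The vote stays reliable until $m\approx(F/\sigma)\sqrt{H/\ln T}$, and a learner can open only one lock per round.

The second is a matching algorithm. It grows its policy covers inside the learned model, including at steps where that model is still unreliable. If the resulting data barely move the model, then the covers must have explored many further steps. Since the squared movements sum to at most $F^2$, few rounds can make little progress.

Section 2 discusses earlier work and Section 3 fixes the setting. Section 4 gives the algorithm, Section 5 the theorems, and Section 6 the hard instance. The proofs are in the appendices.

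## 2 Related Works

For KNRs, Mania et al. (2020) study identification and Kakade et al. (2020) prove regret bounds by optimistic planning. Later work uses posterior sampling (Agarwal and Zhang, 2022), randomized rewards (Wang and Li, 2023) and experiment design (Wagenmaker et al., 2023). These works aim to minimize samples or regret. We know of no earlier lower bound on the number of rounds for KNRs.

The closest results concern deployment efficiency. Huang et al. (2022) show that linear MDPs need $\widetilde\Omega(H)$ rounds, and that $H$ rounds suffice under a reachability assumption. Qiao and Wang (2023) improve the sample cost, and Zhang et al. (2025) remove the assumption. Zhang et al. (2022) obtain bounds nearly linear in $H$ for tabular MDPs. Hu et al. (2026) use $O(H\log\log T)$ oracle calls. In time-homogeneous linear models, updating only when a determinant doubles gives $\widetilde O(d)$ updates (Abbasi-Yadkori et al., 2011). The terms $d$ and $H$ in our formula are therefore expected up to logarithms. The third term is new in both directions, as is the match up to constants.

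Several of our tools are borrowed. Policy covers with elliptical bonuses come from PC-PG (Agarwal et al., 2020) and PC-MLP. Stopping a model outside a known set goes back to Kearns and Singh (2002). Kakade et al. (2020) compare KNRs through a Gaussian change of measure. Chains that reveal one secret per round are standard in lower bounds for parallel algorithms (Nemirovski, 1994).

## 3 Preliminaries

**Kernelized Nonlinear Regulators.** An episode starts at a fixed $s_0\in\mathbb R^{d_s}$ and follows

$$s_{h+1}=W^\star\phi(s_h,a_h)+\xi_h,\qquad \xi_h\sim\mathcal N(0,\sigma^2I),\qquad h=0,\dots,H-1.$$

The action set is arbitrary. The learner knows $\sigma$, a reward $r(s,a)\in[0,1]$, a class $\Pi$ of Markov policies, and a measurable feature map with $\phi(s,a)\in\mathbb R^d$ and $\|\phi(s,a)\|\le1$. The unknown matrix satisfies $\|W^\star\|_F\le F$. We rescale states so that $\sigma=1$ and $\|W^\star\|_F\le\rho:=F/\sigma$, and we assume $\rho\ge1$.

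Write $\mathbb E^\pi_W$ for expectation over a fresh episode of $\pi$ under the matrix $W$, and $J(\pi;W)$ for the expected total reward. A policy is $\epsilon$-optimal if its value under $W^\star$ is at least $\max_{\pi\in\Pi}J(\pi;W^\star)-\epsilon$.

**Rounds.** In each round the learner chooses a list of policies, using earlier rounds and private randomness. It then observes one independent episode of each. It may use at most $T$ episodes in total, and it outputs a policy at the end. Our lower bound allows all these policies to lie outside $\Pi$ and to depend on the history of their own episode. Our algorithm uses only policies in $\Pi$.

Let $R^\star$ be the least $R\ge1$ with the following property. For every problem with parameters $(d,d_s,H,\rho)$, some learner with $R$ rounds and $T$ episodes returns an $\epsilon$-optimal policy with probability at least $3/4$, whatever $W^\star$ is.

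**Assumption 1 (Planning Oracle).** Given a reward and a transition model, the oracle returns a maximizer of the expected total reward over $\Pi$.

We call the oracle on learned KNRs that are stopped on leaving specified sets. The sets and the rewards may depend on the step, whereas PC-MLP's own calls are stationary. We treat expectations under a learned model as computable, since they use no real episodes.

## 4 Algorithm Framework

Given $T$, $\epsilon\in(0,H]$ and $\delta\in(0,1/2]$, set

$$L=\ln\frac T\delta,\quad \lambda=64dd_sHL^2,\quad \kappa=\frac1{16\rho^2HL},\quad \gamma=\frac{\epsilon^2}{256\rho^2H^4L},\quad M=\Big\lfloor\frac T{H^2}\Big\rfloor .$$

The model is fitted by ridge regression. With sums over all transitions from rounds before $t$, define

$$\Lambda_t=I+\frac1\lambda\sum\phi\phi^\top,\qquad W_t=\frac1\lambda\sum s'\phi^\top\Lambda_t^{-1},\qquad u_t(s,a)=\phi(s,a)^\top\Lambda_t^{-1}\phi(s,a).$$

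The uncertainty $u_t\in[0,1]$ is nonincreasing in $t$, so the known sets $K_t=\{u_t\le\kappa\}$ grow with $t$.

The algorithm keeps a frontier $h$ and a frozen set $G_i$ for each step $i<h$. Let $E_h$ be the event that $(s_i,a_i)\in G_i$ for all $i<h$.

**Algorithm 1 (Batched PC-MLP).** Set $h=0$. For $t=1,\dots,H+1$:

1. *Advance.* While $h<H$ and
$$\max_{\pi\in\Pi}\mathbb E^\pi_{W_t}\big[\mathbf 1_{E_h}\,u_t(s_h,a_h)\big]\le\gamma,\tag{1}$$
set $G_h=K_t$ and increase $h$ by one. Call the resulting frontier $h_t$.
2. *Stop.* If $h=H$ or $t=H+1$, return a maximizer of $J(\pi;W_t)$ over $\Pi$.
3. *Build covers in the model.* For each $j=h,\dots,H-1$, let
$$\Sigma_j^\pi=\mathbb E^\pi_{W_t}\big[\mathbf 1_{E_h}\,\phi(s_j,a_j)\phi(s_j,a_j)^\top\big].$$
Start with $S=I/T$ and an empty list $\boldsymbol\pi_{t,j}$. While $\max_{\pi\in\Pi}\operatorname{tr}(S^{-1}\Sigma^\pi_j)>1$, append a maximizer $\pi$ to the list and add $\Sigma_j^\pi$ to $S$.
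4. *Deploy (round $t$).* For each nonempty list, run $M$ episodes, each with a policy drawn independently and uniformly from that list.

Each maximization is one oracle call. In Step 3 the reward is $\phi^\top S^{-1}\phi/T\in[0,1]$ at step $j$ and zero elsewhere. Trajectories in the model are stopped only before the frontier. Beyond it, the planner relies on $W_t$ even where there are no data. This is what allows one round to explore many steps.

## 5 Analysis

Write

$$\mu=\min\Big\{d,\;H,\;\rho\sqrt{H/\ln T}\Big\}.$$

**Theorem 1 (Lower bound).** Suppose that $T\ge\max\{H,100\}$ and $\min\{d,d_s,\rho\}\ge100\ln T$. There is a problem with finitely many actions, a finite class of stationary policies, and a finite family of matrices of Frobenius norm at most $\rho$, with the following property. For every learner with $T$ episodes and fewer than $\lfloor\mu/256\rfloor$ rounds, there is a matrix in the family on which its output is $H/4$-optimal with probability less than $1/20$.

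**Theorem 2 (Upper bound).** Let

$$T_0=10^9\,d^3d_sH^9\rho^4L^6/\epsilon^2,$$

and suppose that $T\ge3T_0$. Algorithm 1 uses at most $T$ episodes. With probability at least $1-\delta$, it returns an $\epsilon$-optimal policy after

$$R\le\min\Big\{H,\;\;\frac{4dL}{\ln(T/T_0)},\;\;1+\frac{4\rho\sqrt{HL}}{\ln(T/T_0)}\Big\}$$

rounds and $O((R+1)HdL)$ oracle calls.

Thus $\widetilde O(d^3d_sH^9\rho^4/\epsilon^2)$ episodes already allow $\widetilde O(\min\{d,H,\rho\sqrt H\})$ rounds. PC-MLP's sample bound scales as $H^{18}/\epsilon^6$. We have not optimized $T_0$, and fully adaptive methods such as that of Kakade et al. (2020) use fewer episodes. A larger polynomial budget removes the logarithmic gap in the number of rounds.

**Corollary 3.** Let $\epsilon\le H/4$ and $\delta=1/4$. If $T\ge T_0^2$ and $\min\{d,d_s,\rho\}\ge100\ln T$, then

$$\mu/512\le R^\star\le16\mu .$$

For example, take $d=H$ and $d_s=\rho=H^{0.1}$, with a large enough polynomial budget. Up to logarithms, the optimal number of rounds is $H^{0.6}$. The two guesses of Section 1 would give $H$ and $H^{0.2}$.

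Some lower limit on $\rho$ is needed in Theorem 1, because strong enough noise makes adaptivity unnecessary.

**Proposition 4 (Large noise).** Let $\delta=1/4$. If $T\ge T_0^2$ and $\rho\le\sqrt{\ln T}/12$, then $R^\star=1$.

## 6 A Hard Instance: Locks Checked by Majority Vote

Let $m=\lfloor\mu/256\rfloor$. We assume $m\ge1$, since Theorem 1 is otherwise vacuous. Set

$$k=\lceil4\log_2T\rceil+1,\qquad \ell=\Big\lfloor\frac H{2m}\Big\rfloor-1,\qquad \beta^2=\frac{\rho^2}{4k},\qquad\theta^2=\frac{\rho^2}{4m}.$$

Then $k\le7\ln T$, $\ell\ge H/(4m)$ and $m(\ell+1)\le H/2$.

**Codewords.** By a volume comparison, a maximal $1/2$-separated subset of the unit ball of $\mathbb R^{k-1}$ has at least $2^{k-1}\ge T^4$ points. Lifting it to a hemisphere gives unit vectors $w_1,\dots,w_{T^4}\in\mathbb R^k$ at pairwise distance at least $1/2$. Their pairwise inner products are at most $7/8$.

**States and modes.** The actions are $1,\dots,T^2$. A state is a pair $(y,z)\in\mathbb R^k\times\mathbb R^k$. The block $z$ carries a noisy reading of a key. The block $y$ stores one of the following modes:

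- $\mathrm{gate}(j)$ for $1\le j\le m+1$, where $\mathrm{gate}(m+1)$ is the goal;
- $\mathrm{test}(j,a,i,c)$, which records a lock $j\le m$, a guess $a\le T^2$, a counter $1\le i\le\ell$ and a vote total $0\le c<i$;
- $\mathrm{dead}$.

There are at most $m+2+mT^2\ell^2\le T^4$ modes, so each mode $q$ can be given its own codeword $w_q$. The mode of a state is the $q$ that minimizes $\|y-\beta w_q\|$, with ties broken in a fixed order. The initial state is $(\beta w_{\mathrm{gate}(1)},0)$. The reward is $1$ in the goal mode and $0$ otherwise.

**Features.** The mode, the reading $z$ and the action determine a next mode $q'$ and a vector $e\in\{0,e_1,\dots,e_m\}\subset\mathbb R^m$, as follows.

- At $\mathrm{gate}(j)$ with $j\le m$, action $a$ gives $q'=\mathrm{test}(j,a,1,0)$ and $e=e_j$.
- At $\mathrm{test}(j,a,i,c)$ the current action is ignored. Put $c'=c+\mathbf 1\{\langle w_a,z\rangle>15\theta/16\}$.
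  - If $i<\ell$, then $q'=\mathrm{test}(j,a,i+1,c')$ and $e=e_j$.
  - If $i=\ell$, then $e=0$, and $q'$ is $\mathrm{gate}(j+1)$ when $c'>\ell/2$ and $\mathrm{dead}$ otherwise.
- At the goal and at $\mathrm{dead}$, $q'$ is the current mode and $e=0$.

Define $\phi(s,a)=(w_{q'},e)/\sqrt2$. This map has norm at most one and does not depend on the keys. It is discontinuous, which the setting of Song and Sun permits.

**Dynamics.** For keys $b=(b_1,\dots,b_m)\in\{1,\dots,T^2\}^m$, let

$$W_b=\sqrt2\begin{pmatrix}\beta I_k&0\\0&\theta\,[\,w_{b_1}\cdots w_{b_m}]\end{pmatrix}.$$

Then $\|W_b\|_F^2=2k\beta^2+2m\theta^2=\rho^2$. The next $y$ has mean $\beta w_{q'}$, and the next $z$ has mean $\theta w_{b_j}$ when $e=e_j$. Since $2k\le d_s$ and $k+m\le d$, padding with zeros gives the required dimensions.

The class $\Pi$ consists of the policies $\pi_b$ that play $b_j$ at $\mathrm{gate}(j)$ for $j\le m$, and action $1$ elsewhere.

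An episode must commit to its guess at a lock before it receives any reading of that lock's key. The readings can therefore help only later rounds.

## 7 Conclusion

The number of rounds in PC-MLP can be reduced to order $\min\{d,H,(F/\sigma)\sqrt{H/\ln T}\}$. Under the conditions of Corollary 3, no learner does better. Although one algorithm learns both KNRs and linear MDPs, the two models can require very different amounts of adaptivity.

We leave open the range between $\sqrt{\ln T}$ and $\ln T$ for $F/\sigma$, and state dimensions below $\ln T$. We also do not know whether the optimal numbers of rounds and of episodes can be attained together.

## Appendix A. Round Complexity Analysis of Batched PC-MLP

Throughout this appendix, set

$$Q=\sqrt{T/T_0},\qquad v=\frac1{2\sqrt{HL}},\qquad N=3dL,\qquad\eta=\frac{6\lambda dL}M .$$

Note that $0<\ln Q\le L/2$ and $2\rho\sqrt\kappa=v$. Also $\ln\det\Lambda_t\le d\ln(1+TH)\le2dL$.

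Since $M\ge T/(2H^2)$, we have $\eta\le768d^2d_sH^3L^3/T$. Substituting the parameters and using $81\cdot3\cdot768\cdot16\cdot256<10^9$ gives

$$e^{-L}\le\frac1T\le\eta,\qquad\frac{81NHQ^2\eta}\kappa\le\gamma.\tag{2}$$

### A.1 Model Learning

Define

$$\Delta_t=\|W^\star(\Lambda_t^{-1}-\Lambda_{t+1}^{-1})\|_F .$$

This is the distance that the noiseless part of the estimate moves in round $t$. The algorithm does not need to know it.

**Lemma 5 (Total movement).** $\sum_t\Delta_t^2\le\rho^2$.

*Proof.* The matrices $D_t=\Lambda_t^{-1}-\Lambda_{t+1}^{-1}$ are positive semidefinite, and $\sum_tD_t\preceq I$. Hence $D_t^2\preceq D_t$, and

$$\sum_t\Delta_t^2\le\sum_t\operatorname{tr}(W^\star D_tW^{\star\top})\le\rho^2.\qquad\square$$

**Lemma 6 (Model error).** With probability at least $1-\delta/2$, the following hold for all $t$.

1. $\|(W_t-W^\star)\phi\|\le2\rho\sqrt{u_t}$ everywhere. In particular, this error is at most $v$ on $K_t$.
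2. $\|(W_t-W^\star)\phi\|\le\Delta_t+v$ on $K_{t+1}$.

*Proof.* We have $W_t-W^\star=-W^\star\Lambda_t^{-1}+Z_t$, where $Z_t=\sum\xi\phi^\top(\lambda\Lambda_t)^{-1}$.

Apply Lemma 11 to each state coordinate with failure probability $e^{-L}$. The total failure probability is $d_se^{-L}\le\delta/2$. Outside this event, Cauchy–Schwarz gives

$$\|Z_t\phi\|^2\le d_s(2dL+2L)\,u_t/\lambda\le v^2u_t/4.$$

Since $\Lambda_t\succeq I$, we also have $\|W^\star\Lambda_t^{-1}\phi\|\le\rho\sqrt{u_t}$. This proves the first claim.

On $K_{t+1}$,

$$\|W^\star\Lambda_t^{-1}\phi\|\le\Delta_t+\|W^\star\Lambda_{t+1}^{-1}\phi\|\le\Delta_t+\rho\sqrt\kappa=\Delta_t+v/2 .$$

Adding $\|Z_t\phi\|\le v/2$ proves the second claim. $\square$

### A.2 The Policy Covers

We identify a nonempty list with the uniform mixture of its policies.

**Lemma 7 (Coverage in the model).** Each list has at most $N$ policies, and for every $\pi\in\Pi$,

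$$\Sigma_j^\pi\preceq I/T+\sum_{\pi'\in\boldsymbol\pi_{t,j}}\Sigma_j^{\pi'} .$$

*Proof.* Each addition at least doubles $\det S$, because $\det(S+\Sigma)\ge(1+\operatorname{tr}(S^{-1}\Sigma))\det S$. So $n$ additions imply $2^n\le(1+nT)^d$. For $n=\lfloor N\rfloor+1<T$, the right side is at most $e^{2dL}<2^n$. Hence there are at most $N$ additions.

At termination, $\operatorname{tr}(S^{-1}\Sigma_j^\pi)\le1$ for every $\pi\in\Pi$. This implies $\Sigma_j^\pi\preceq S$. $\square$

**Lemma 8 (Deployed covers become known).** With probability at least $1-\delta/2$, every deployed list $\boldsymbol\pi_{t,j}$ and every step $i$ satisfy

$$\mathbb E^{\boldsymbol\pi_{t,j}}_{W^\star}[u_{t+1}(s_i,a_i)]\le\eta .$$

*Proof.* Fix $t,j,i$ and condition on the earlier rounds. The step-$i$ features $\phi_1,\dots,\phi_M$ of the list's episodes are i.i.d. Put

$$A_n=I+\lambda^{-1}\sum_{n'<n}\phi_{n'}\phi_{n'}^\top,\qquad X_n=\phi_n^\top A_n^{-1}\phi_n\in[0,1].$$

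Let $x_n$ be the mean of $X_n$ given $\phi_1,\dots,\phi_{n-1}$. Since $A_n\preceq\Lambda_{t+1}$, each $x_n$ is at least the quantity to be bounded.

Using $x\le2\ln(1+x)$ on $[0,1]$ with $x=X_n/\lambda$, we get

$$\sum_nX_n\le2\lambda\ln\det A_{M+1}\le2\lambda dL.$$

The conditional mean of $e^{-X_n}$ is at most $1-(1-e^{-1})x_n\le e^{-x_n/2}$. So $\exp\sum_n(x_n/2-X_n)$ has mean at most one. By Markov's inequality, with probability at least $1-e^{-L}$,

$$\sum_nx_n\le2\sum_nX_n+2L\le6\lambda dL=M\eta .$$

There are at most $H^3$ triples $(t,j,i)$, and $H^3e^{-L}\le\delta/2$. $\square$

From now on we assume the events of Lemmas 6 and 8. Expectations are over fresh episodes, with all data held fixed.

### A.3 Progress in One Round

**Lemma 9.** Suppose that round $t$ is played.

1. If $h_t\le l<H$ and $\Delta_t\sqrt{l-h_t}\le\ln Q/(2\sqrt L)$, then $h_{t+1}>l$. In particular, $h_{t+1}>h_t$.
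2. $\det\Lambda_{t+1}\ge Q\det\Lambda_t$.

*Proof.* Write $h=h_t$ and $U_i=u_{t+1}(s_i,a_i)$, and fix $l$ as in the first claim. For $h\le j\le l$, let

$$E_j'=E_h\cap\{U_i\le\kappa\text{ for all }h\le i<j\}.$$

*Comparing the three models.* For $i<h$ we have $G_i\subseteq K_t\subseteq K_{t+1}$. By Lemma 6, the predictions of any two of $W^\star,W_t,W_{t+1}$ differ by at most $2v$ on $G_i$, and by at most $\Delta_t+2v$ on $K_{t+1}$. So Lemma 10 applies to $E_j'$ and any two of these models, with

$$\sqrt V\le\Delta_t\sqrt{l-h}+2v\sqrt H\le\frac{\ln Q+2}{2\sqrt L}\le\sqrt L .$$

Since $e^2<8$, any two of them, $W$ and $W'$, satisfy

$$\mathbb E^\pi_W[\mathbf 1_{E_j'}U_j]\le8Q\,\mathbb E^\pi_{W'}[\mathbf 1_{E_j'}U_j]+\eta\tag{3}$$

for every policy or mixture $\pi$.

*From the real system to the old model.* Let $p$ be a list deployed in round $t$. Lemma 8 and (3) give $\mathbb E^p_{W_t}[\mathbf 1_{E_i'}U_i]\le9Q\eta$ for $h\le i\le l$. Moreover,

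$$\mathbf 1_{E_h}U_j\le\frac1\kappa\sum_{i=h}^j\mathbf 1_{E_i'}U_i .$$

Indeed, on $E_j'$ the last term suffices. On $E_h\setminus E_j'$, the first $i\ge h$ with $U_i>\kappa$ contributes more than $1$. Therefore

$$\mathbb E^p_{W_t}[\mathbf 1_{E_h}U_j]\le9HQ\eta/\kappa .$$

*From the cover to all policies.* Take $p=\boldsymbol\pi_{t,j}$ and apply Lemma 7 and (2). For every $\pi\in\Pi$,

$$\mathbb E^\pi_{W_t}[\mathbf 1_{E_h}U_j]=\operatorname{tr}(\Lambda_{t+1}^{-1}\Sigma_j^\pi)\le\frac dT+\frac{9NHQ\eta}\kappa\le\frac{10\gamma}{81Q}.\tag{4}$$

If the list is empty, only the term $d/T$ arises and (4) still holds.

*From the old model to the new one.* By (3), (4) and $\eta\le\gamma/81$, every $\pi\in\Pi$ satisfies

$$\mathbb E^\pi_{W_{t+1}}[\mathbf 1_{E_j'}U_j]\le\frac{80\gamma}{81}+\eta\le\gamma .$$

In iteration $t+1$, every newly frozen set equals $K_{t+1}$. So when the frontier reaches $j$ in that iteration, the event $E_j$ is $E_j'$, and test (1) passes. This holds for $j=h,\dots,l$ in turn, which proves the first claim.

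*The determinant.* Test (1) failed at step $h$ in iteration $t$, so some $\pi$ has $\operatorname{tr}(\Lambda_t^{-1}\Sigma_h^\pi)>\gamma$. The choice $l=h$ is always allowed, so (4) gives $\operatorname{tr}(\Lambda_{t+1}^{-1}\Sigma_h^\pi)<\gamma/Q$. Hence $\Lambda_{t+1}\preceq Q\Lambda_t$ is false. The matrix $\Lambda_t^{-1/2}\Lambda_{t+1}\Lambda_t^{-1/2}\succeq I$ thus has an eigenvalue above $Q$, which proves the second claim. $\square$

### A.4 Concluding the Round Complexity Calculation

**Proof of Theorem 2.** There are at most $H$ rounds, each with at most $HM$ episodes, so the budget is respected. The bound on oracle calls follows from Lemma 7.

*Rounds.* By Lemma 9 the frontier advances after every round. So the algorithm stops with $h=H$ after $R\le H$ rounds. The same lemma gives $R\ln Q\le\ln\det\Lambda_{R+1}\le2dL$.

For $t<R$ we have $h_{t+1}<H$. Lemma 9 with $l=h_{t+1}$ then forces

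$$\Delta_t\sqrt{h_{t+1}-h_t}>\frac{\ln Q}{2\sqrt L}.$$

Summing, and using Cauchy–Schwarz and Lemma 5,

$$(R-1)\frac{\ln Q}{2\sqrt L}\le\Big(\sum_t\Delta_t^2\Big)^{1/2}\Big(\sum_t(h_{t+1}-h_t)\Big)^{1/2}\le\rho\sqrt H .$$

Substituting $\ln Q=\frac12\ln(T/T_0)$ gives the three bounds.

*Accuracy.* Let $t(h)$ be the iteration in which $G_h$ was frozen, and put $Y_h=u_{t(h)}(s_h,a_h)$. The model $W_{t(h)}$ has error at most $v$ on $G_0,\dots,G_{h-1}$. Test (1) and Lemma 10, with $V\le Hv^2=1/(4L)$, give

$$\mathbb E^\pi_{W^\star}[\mathbf 1_{E_h}Y_h]\le e\gamma+e^{-L}\le4\gamma\qquad\text{for all }\pi\in\Pi .$$

Let $\widehat W$ be the final model. By Pinsker's inequality and Lemma 6, its transition from $(s_h,a_h)$ is within total variation $\rho\sqrt{Y_h}$ of the true one. Couple the two systems maximally at each step. They can separate only if the true trajectory leaves some $G_h$, or if the coupling first fails at a step $h$ at which $E_h$ holds. The probability of this is at most

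$$\sum_h\mathbb E^\pi_{W^\star}\Big[\mathbf 1_{E_h}\big(\mathbf 1\{Y_h>\kappa\}+\rho\sqrt{Y_h}\big)\Big]\le H\Big(\frac{4\gamma}\kappa+2\rho\sqrt\gamma\Big).$$

Returns lie in $[0,H]$. So for every $\pi\in\Pi$,

$$|J(\pi;\widehat W)-J(\pi;W^\star)|\le H^2\Big(\frac{4\gamma}\kappa+2\rho\sqrt\gamma\Big)\le\frac{\epsilon^2}{4H}+\frac\epsilon8\le\frac\epsilon2 .$$

The returned policy is therefore $\epsilon$-optimal. $\square$

**Proof of Corollary 3.** Theorem 1 gives $R^\star\ge\max\{1,\lfloor\mu/256\rfloor\}\ge\mu/512$.

For the upper bound, $\ln(T/T_0)\ge\frac12\ln T$ and $L\le2\ln T$. Theorem 2 then gives

$$R\le\min\big\{H,\;16d,\;1+12\rho\sqrt{H/\ln T}\big\}\le16\mu,$$

where we used $\rho\sqrt{H/\ln T}\ge1$. Aborting any run that would exceed this bound changes nothing on the success event. $\square$

**Proof of Proposition 4.** Run Steps 3 and 4 once, with $h=0$ and $W_1=0$, and return an optimal policy for $W_2$. Lemmas 6–8 apply unchanged.

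The hypotheses give $2\rho\sqrt L\le\frac14\ln T\le\ln Q$ and $\rho^2\le L$. For $j\ge1$, the law of $s_j$ under $W_1$ is $\mathcal N(0,I)$. Under $W^\star$ it is a mixture of laws $\mathcal N(x,I)$ with $\|x\|\le\rho$.

Apply Lemma 10 to a single transition and average over $x$. Since the policies are Markov, $U_j=u_2(s_j,a_j)$ satisfies

$$\mathbb E^\pi_{W_1}U_j\le Q\,\mathbb E^\pi_{W^\star}U_j+\eta,$$

and the same holds with the two models exchanged. For $j=0$ the two laws are equal.

By Lemma 8, each deployed list has $\mathbb E_{W_1}U_j\le2Q\eta$. By Lemma 7, every $\pi\in\Pi$ has $\mathbb E^\pi_{W_1}U_j\le3NQ\eta$, and hence $\mathbb E^\pi_{W^\star}U_j\le4NQ^2\eta\le\gamma$. The coupling above, now without stopping, bounds every value error by $H^2\rho\sqrt\gamma\le\epsilon/2$. $\square$

## Appendix B. Proof of the Lower Bound

We use the instance of Section 6, with keys $b_1,\dots,b_m$ drawn independently and uniformly. Consider a learner with $R\le m-1$ rounds. Treat one episode of its output policy as round $R+1\le m$, so that there are at most $T+1$ episodes in all.

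**Two error bounds.** Suppose that $y\sim\mathcal N(\beta w_q,I)$. The other scaled codewords are at distance at least $\beta/2$ from $\beta w_q$. So $y$ is decoded incorrectly with probability at most

$$T^4e^{-\beta^2/32}=T^4e^{-\rho^2/(128k)}\le T^{-4},\tag{5}$$

using $\rho\ge100\ln T$ and $k\le7\ln T$.

Next, suppose that a guess $a$ is tested with $\ell$ independent readings $z\sim\mathcal N(\theta w_{b_j},I)$. The variable $\langle w_a,z\rangle$ has variance one. Its mean is $\theta$ if $a=b_j$, and at most $7\theta/8$ otherwise. So each vote disagrees with $\mathbf 1\{a=b_j\}$ with probability at most $p=\Pr(g>\theta/16)$, where $g$ is standard normal. For an independent copy $g'$,

$$4p(1-p)=\Pr\big(\max\{|g|,|g'|\}>\theta/16\big)\le\Pr\big(g^2+g'^2>\theta^2/256\big)=e^{-\theta^2/512}.$$

By Chernoff's bound, at least half of the votes are wrong with probability at most

$$(4p(1-p))^{\ell/2}\le e^{-\ell\theta^2/1024}\le\exp\Big(-\frac{\rho^2H}{16384\,m^2}\Big)\le T^{-4}.\tag{6}$$

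The last step uses $m\le\rho\sqrt{H/\ln T}/256$.

**The value of the correct policy.** Under $W_b$, the policy $\pi_b$ reaches the goal by step $H/2$ and stays there, unless a decoding or a majority is wrong. By (5) and (6),

$$J(\pi_b;W_b)\ge\frac H2\,(1-2HT^{-4})\ge0.49H.$$

**A reference process.** Run the learner in a modified environment in which each episode carries its intended mode exactly. The rules of Section 6 are applied to this mode instead of the decoded one, and the next state is still $W_b(w_{q'},e)/\sqrt2+\xi$. We change one rule. In round $t$, the test of lock $j$ leads to $\mathrm{gate}(j+1)$ if $j<t$ and the stored guess equals $b_j$. Otherwise it leads to $\mathrm{dead}$.

In this process, no episode of round $t$ passes lock $t$. In particular, the episode of round $R+1$ never reaches the goal.

Use the same keys, noise and private randomness for the real and reference processes. They coincide unless one of the following occurs in the reference process:

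1. some state is decoded to a mode other than the intended one;
2. some majority disagrees with whether the stored guess is correct;
3. for some $t$, an episode of round $t$ guesses $b_t$ at $\mathrm{gate}(t)$.

Given the past, each $y$ is Gaussian around its intended scaled codeword. Given the keys and the past up to a guess, the readings in that test are i.i.d., whatever actions follow. So (5) and (6) bound the total probability of the first two events by $2(T+1)HT^{-4}$.

For the third event, observe that rounds before $t$ never use $b_t$ in the reference process. An episode of round $t$ does not use it until after its guess at $\mathrm{gate}(t)$, and it cannot see the other episodes of its round. So the policies of round $t$ and their guesses at $\mathrm{gate}(t)$ are independent of $b_t$. Each episode makes at most one such guess, which is correct with probability $T^{-2}$.

Since $T\ge\max\{H,100\}$, the two processes differ with probability at most

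$$(T+1)(2HT^{-4}+T^{-2})\le0.011 .$$

**Conclusion.** When none of the three events occurs, the final episode earns no reward. So the output $\hat\pi$ satisfies $\mathbb E\,J(\hat\pi;W_b)\le0.011H$. An $H/4$-optimal policy has value at least $0.24H$. By Markov's inequality, $\hat\pi$ is $H/4$-optimal with probability at most $0.011/0.24<1/20$. This holds on average over $b$, and hence for some $b$. $\square$

## Appendix C. Auxiliary Lemmas

**Lemma 10 (Gaussian change of measure).** For $i<j$, let $B_i$ be a set of state-action pairs on which $\|(W-W')\phi\|\le v_i$. Suppose that $V=\sum_{i<j}v_i^2\le L$. Let $E$ be the event that $(s_i,a_i)\in B_i$ for all $i<j$, and let $X\in[0,1]$ depend on the trajectory up to $(s_j,a_j)$. Then, for every policy or mixture $\pi$,

$$\mathbb E_W^\pi[\mathbf 1_EX]\le e^{2\sqrt{VL}}\;\mathbb E_{W'}^\pi[\mathbf 1_EX]+e^{-L}.$$

*Proof.* By linearity it suffices to treat a single policy. Put

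$$x_i=(W-W')\phi(s_i,a_i)\,\mathbf 1\{(s_i,a_i)\in B_i\}.$$

On $E$, the log-likelihood ratio of $W$ against $W'$ is $\sum_{i<j}\big(\langle x_i,\xi_i\rangle+\|x_i\|^2/2\big)$, where $\xi_i$ is the noise under $W$.

Each $x_i$ is determined before $\xi_i$ and has norm at most $v_i$. Hence $\mathbb E^\pi_W\exp\big(\alpha\sum_i\langle x_i,\xi_i\rangle\big)\le e^{\alpha^2V/2}$ for all $\alpha$. So $\sum_i\langle x_i,\xi_i\rangle$ exceeds $\sqrt{2VL}$ with probability at most $e^{-L}$. On the rest of $E$, the log-likelihood ratio is at most $\sqrt{2VL}+V/2\le2\sqrt{VL}$. $\square$

**Lemma 11 (Abbasi-Yadkori et al., 2011, Theorem 1).** Let $\phi_n\in\mathbb R^d$ be predictable, and let $\zeta_n$ be adapted and conditionally standard normal. Put $\bar V_n=\lambda I+\sum_{i\le n}\phi_i\phi_i^\top$. With probability at least $1-\delta'$, for all $n$,

$$\Big\|\sum_{i\le n}\zeta_i\phi_i\Big\|^2_{\bar V_n^{-1}}\le\ln\det(\bar V_n/\lambda)+2\ln(1/\delta').$$
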